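\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}

\begin{document}

\title[A short proof of \"Ust\"unel's regularity theorem]
{A short proof of \"Ust\"unel's regularity theorem for adapted
perturbations of identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small Let $U_\la=I_W+u_\la$ be adapted perturbations
of identity on the classical Wiener space, differentiable in $\la$ in
the $L^2$-sense, whose Girsanov exponentials have mean one. \"Ust\"unel
proved that, under a Sobolev hypothesis and an integrability condition
on the divergence of $(I_H+\nabla u_\la)^{-1}u'_\la$, the density of
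the law of $U_\la$ is almost surely absolutely continuous in $\la$ and
is given by an exponential formula. We give a shorter proof under the
same hypotheses: we write down an absolutely continuous process and
recognize it as the density from its Fourier transform. We then show,
without Malliavin calculus, that the causal estimate of the drift is
$L^2$-continuous in $\la$ as soon as the drift is $L^2$-continuous and
the density is $L^1$-continuous. Under these conditions the parameters
for which $U_\la$ is invertible form a closed set.}

\tableofcontents

\section{\bf Introduction}

\noindent
In a Gaussian channel $y=\sqrt{\la}\,x+w$ with independent signal and
noise, the mutual information grows with $\la$ at a rate equal to half
of the mean square error of estimation (cf.\ \cite{GSV,Z}). When the
signal depends on the noise, even the continuity in $\la$ of the
estimates is a problem, because the sigma algebra of the observation
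moves with the parameter. \"Ust\"unel \cite{U} studied this problem on
the classical Wiener space $(W,H,\mu)$, for observations
$$
U_\la(t)=W_t+\int_0^t\dot u_\la(s)\,ds
$$
whose drift is adapted, is $L^2$-differentiable in $\la$, and has a
Girsanov exponential $\rho_\la$ of mean one. His main result
\cite[Theorem 3]{U} concerns the density $L_\la=dU_\la\mu/d\mu$.
Suppose that $u_\la$ has a Sobolev derivative and put
$K_\la=(I_H+\nabla u_\la)^{-1}$. If
$(1+\rho_\al)E[\delta(K_\al u'_\al)|U_\al]$ is integrable on
$[0,M]\times W$, then, for $0\le\la\le M$,
\begin{equation}\label{formula}
L_\la(w)=L_0(w)\exp\int_0^\la E[\delta(K_\al u'_\al)|U_\al=w]\,d\al\,.
\end{equation}

The proof in \cite{U} starts from the unknown densities. It derives a
weak integral equation for them, and makes this equation pathwise with
the help of measurable versions of both the densities and the
disintegrations. It then controls the exponent through the identity
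$L_\al\circ U_\al\,E[\rho_\al|U_\al]=1$, quoted from earlier work. We
start instead from the expected derivative, which is the density of an
explicit signed measure. Its primitive is absolutely continuous by
construction, and has the same Fourier transform as $U_\la\mu$. Thus
there is no weak equation to be made pathwise, only one measurable
version is chosen, and only real random variables are differentiated.
The quoted identity is replaced by a direct use of the Girsanov
theorem. Nor do we need the continuity in $\la$ of the weak derivative,
which is invoked in \cite{U} but is not among the hypotheses.

The gain in this part is one of economy, and its two main ideas are not
ours. The integration by parts along $K_\la u'_\la$ is that of
\cite{U}; for finite dimensional observations the same device is used
by Gobet \cite{G} and by Gloter and Gobet \cite[Theorem 5]{GG}. The
recovery of densities by integration in the parameter, and the
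exponential formula which goes with it, belong to the theory of
differentiable families of measures of Smolyanov and von Weizs\"acker
\cite{SW} (cf.\ also \cite{ScW}). No result of these papers is used
below.

For the estimates our argument is different from that of \cite{U}. Let
$(\calU_\la(t))$ be the filtration of $U_\la$. The continuity of
$\la\to E[\dot u_\la(t)|\calU_\la(t)]$ is obtained in
\cite[Theorem 5]{U} for uniformly bounded $u_\la$, by a second
integration by parts which needs its own divergence hypothesis. We
deduce it from the $L^1$-continuity of $L_\la$, by approximating the
drift with the increments of the observation. The second divergence
hypothesis disappears, and boundedness serves only for exponents larger
than two.

Section \ref{S-Pr} fixes the notation and Section \ref{S-Bas} proves
(\ref{formula}). Section \ref{S-Est} treats the estimates and Section
\ref{S-Inv} the invertibility of $U_\la$.

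\section{\bf Preliminaries and notation}\label{S-Pr}

\noindent
Let $W=C_0([0,1],\R^d)$, with Wiener measure $\mu$, Cameron-Martin
space $H$, coordinate process $(W_t)$ and completed filtration
$(\calF_t)$. We write $\nabla$ for the Sobolev derivative and
$\DD_{p,1}$, $\DD_{p,1}(H)$ for its $L^p$-domains. As in \cite{U}, the
divergence $\delta$ is the adjoint of $\nabla$. Thus a hypothesis on
$\delta\xi$ includes the existence of $\delta\xi\in L^1(\mu)$ with
\begin{equation}\label{dual}
E[(\nabla\varphi,\xi)_H]=E[\varphi\,\delta\xi]\,;
\end{equation}
we require this only for those bounded $\varphi\in\DD_{p,1}$ for which
$(\nabla\varphi,\xi)_H$ is integrable.

Throughout the paper $\la\in[0,M]$ and $U_\la=I_W+u_\la$, where
$u_\la\in L^2(\mu,H)$ has an adapted Lebesgue density $\dot u_\la$, and
we assume that
$$
\rho_\la=\exp\Big(-\int_0^1\dot u_\la(s)\,dW_s-\frac12|u_\la|_H^2\Big)
$$
has mean one. By the Girsanov theorem $U_\la$ is an
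$(\calF_t)$-Brownian motion under $\rho_\la\,d\mu$, so that
\begin{equation}\label{girs}
E[f]=E[\rho_\la\,f\circ U_\la]
\end{equation}
for measurable $f\ge0$. In particular the image measure $U_\la\mu$ is
equivalent to $\mu$. For $F\in L^1(\mu)$, let $T_\la F$ be the density
with respect to $\mu$ of the image of $F\,d\mu$ under $U_\la$. Then
$L_\la=T_\la1>0$ a.s.\ and, by the definition of the conditional
expectation,
\begin{equation}\label{bayes}
E[F|U_\la=w]=\frac{T_\la F(w)}{L_\la(w)}\,,\qquad
E|T_\la F|=E\big|E[F|U_\la]\big|\,.
\end{equation}

Recall that $N\in L^1(\mu)$ is determined by its Fourier transform
$E[e^{i\ell}N]$, $\ell\in W^\star$. We use two other textbook facts.
\begin{itemize}
\item[(A)] If $c:[0,M]\to\mathbb C$ is differentiable at every point
and $c'$ is integrable, then $c(\la)=c(0)+\int_0^\la c'(\al)d\al$
(cf.\ \cite[Theorem 7.21]{R}).
\item[(B)] If $N_\al\in L^1(\mu)$ and $\al\to E[e^{i\ell}N_\al]$ is
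measurable for each $\ell$, then $N_\al(w)$ can be chosen jointly
measurable. (By the monotone class theorem $\al\to E[1_AN_\al]$ is
measurable for Borel $A$. Take $\limsup_nE[N_\al|\mathcal P_n]$ along
increasing finite partitions which generate the Borel sets.)
\end{itemize}

\section{\bf Basic results}\label{S-Bas}

\noindent
We denote by $u'_\la$ the derivative of $u_\la$ in $\la$ and put
$\xi_\la=K_\la u'_\la$. The resolvent $K_\la$ exists because
$\nabla u_\la$ is quasi-nilpotent, but all that we use is the equation
$(I_H+\nabla u_\la)\xi_\la=u'_\la$.

\begin{theorem}[\"Ust\"unel]\label{main}
Assume that $\la\to u_\la\in L^2(\mu,H)$ is differentiable and that,
for some $p\ge1$, we have $u_\al\in\DD_{p,1}(H)$ for almost all $\al$
and
\begin{equation}\label{hyp}
\int_0^ME\Big[(1+\rho_\al)\big|E[\delta\xi_\al|U_\al]\big|^p\Big]d\al
<\infty\,.
\end{equation}
Then $(L_\la,\,\la\in[0,M])$ has a version which, for almost all $w$,
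is absolutely continuous in $\la$ and satisfies (\ref{formula}) for
every $\la\in[0,M]$.
\end{theorem}

\begin{proof}
Since $x\le1+x^p$ for $x\ge0$, (\ref{hyp}) also holds with exponent
one. Put $N_\al=T_\al(\delta\xi_\al)$. For $\ell\in W^\star$, the real
random variable $X_\al=\ell(U_\al)$ is $L^2$-differentiable in $\al$,
hence so is $e^{iX_\al}$, whose difference quotients converge in
probability and are dominated by those of $X_\al$. For almost all $\al$,
$$
X'_\al=\ell(u'_\al)=\ell\big((I_H+\nabla u_\al)\xi_\al\big)
=(\nabla X_\al,\xi_\al)_H\,,
$$
and therefore, by (\ref{dual}),
\begin{equation}\label{fourier}
\frac{d}{d\al}E[e^{iX_\al}]=E[(\nabla e^{iX_\al},\xi_\al)_H]
=E[e^{iX_\al}\delta\xi_\al]=E[e^{i\ell}N_\al]\,.
\end{equation}
Choose $N$ jointly measurable by (B). It is integrable on
$[0,M]\times W$ by (\ref{bayes}) and (\ref{hyp}). By (\ref{fourier})
and (A), the Fourier transform of
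\begin{equation}\label{prim}
L_0+\int_0^\la N_\al\,d\al
\end{equation}
is $E[e^{iX_\la}]=E[e^{i\ell}L_\la]$. Hence the absolutely continuous
process (\ref{prim}) is a version of $L_\la$.

By (\ref{bayes}), its logarithmic derivative $g_\al=N_\al/L_\al$ is a
version of $E[\delta\xi_\al|U_\al=w]$. By (\ref{girs}) and (\ref{hyp}),
$$
E\int_0^M|g_\al|\,d\al=\int_0^ME\big[\rho_\al\,|g_\al\circ U_\al|\big]d\al
<\infty\,.
$$
So, almost surely, $\la\to L_\la\exp(-\int_0^\la g_\al\,d\al)$ is
absolutely continuous with derivative zero almost everywhere. This is
(\ref{formula}).
\end{proof}

\begin{remark}\label{rem}
The construction does not depend on $M$, so the result holds on
$[0,\infty)$ if (\ref{hyp}) holds for every $M$. The local
$p$-integrability in $\la$ of the Sobolev norm of $u_\la$, assumed in
\cite{U}, has not been used. The weight $\rho_\al$ enters only in the
last display. Without it we still obtain (\ref{prim}), hence the almost
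sure absolute continuity and the $L^1$-continuity of $\la\to L_\la$.
\end{remark}

\begin{corollary}\label{cor-F}
Under the hypotheses of Theorem \ref{main}, let $F\in L^2(\mu)$ satisfy
$\int_0^ME|\delta(F\xi_\al)|\,d\al<\infty$. Then
\begin{equation}\label{TF}
T_\la F=T_0F+\int_0^\la T_\al\big(\delta(F\xi_\al)\big)\,d\al\,,
\end{equation}
and $\la\to E[F|U_\la=w]$ has an almost surely absolutely continuous
version.
\end{corollary}

\begin{proof}
The function $\al\to E[Fe^{iX_\al}]$ is everywhere differentiable, and
for almost all $\al$ its derivative is
$E[(\nabla e^{iX_\al},F\xi_\al)_H]=E[e^{i\ell}\,T_\al(\delta(F\xi_\al))]$.
Comparing Fourier transforms as above gives (\ref{TF}). It remains to
divide by $L_\la$, which by (\ref{formula}) is almost surely absolutely
continuous and bounded away from zero on $[0,M]$.
\end{proof}

\section{\bf Applications to estimation}\label{S-Est}

\noindent
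Let $\calU_\la(t)=\sigma(U_\la(s),\,s\le t)$. The following condition
holds under the hypotheses of Theorem \ref{main}, by Remark \ref{rem}:
\begin{equation}\label{C}
\la\to u_\la\in L^2(\mu,H)\quad\mbox{and}\quad
\la\to L_\la\in L^1(\mu)\quad\mbox{are continuous.}
\end{equation}
The next lemma is a variant of known results on the convergence of
conditional expectations (cf.\ \cite{Go,CP}).

\begin{lemma}\label{lem}
Assume (\ref{C}). Let $1\le q<\infty$, and let $(F_\la)$ be such that
$(|F_\la|^q)$ is uniformly integrable and $\la\to T_\la F_\la$ is
$L^1$-continuous. Then $\la\to E[F_\la|\calU_\la(t)]$ is
$L^q$-continuous for each $t\in[0,1]$.
\end{lemma}

\begin{proof}
Write $\hat F_\la=E[F_\la|\calU_\la(t)]$ and let $f$ be a bounded
continuous function of $w|_{[0,t]}$. Then
$$
\|\hat F_\la-f\circ U_\la\|_{L^1}
=\sup_\phi E\big[(T_\la F_\la-fL_\la)\,\phi\big]\,,
$$
where $\phi$ runs over the Borel functions of $w|_{[0,t]}$ with
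$|\phi|\le1$. The right hand side is continuous in $\la$. Moreover
$\la\to f\circ U_\la$ is $L^1$-continuous, since $U_\la$ is continuous
in probability. By the triangle inequality,
$$
\limsup_{\al\to\la}\|\hat F_\al-\hat F_\la\|_{L^1}
\le2\,\|\hat F_\la-f\circ U_\la\|_{L^1}\,.
$$
This bound can be made arbitrarily small, because the functions $f$ are
dense in the $L^1$-space of the law of $U_\la|_{[0,t]}$. Finally
$(|\hat F_\la|^q)$ is uniformly integrable by the Jensen inequality, so
the continuity holds in $L^q$.
\end{proof}

\begin{corollary}\label{cor-cont}
Under the hypotheses of Corollary \ref{cor-F}, if $F\in L^q(\mu)$ with
$2\le q<\infty$, then $\la\to E[F|\calU_\la(t)]$ is $L^q$-continuous
for each $t\in[0,1]$.
\end{corollary}

\begin{proof}
By (\ref{TF}), Lemma \ref{lem} applies with $F_\la=F$.
\end{proof}

\begin{remark}
Corollaries \ref{cor-F} and \ref{cor-cont} correspond to
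\cite[Theorem 4]{U}. They do not require bounded drifts. On the other
hand they are limited to square integrable $F$, and we do not address
the almost sure continuity of $\la\to E[F|U_\la]$, which is also stated
there.
\end{remark}

\noindent
We turn to the causal estimate of the drift. Let $\Pi_\la$ be the
orthogonal projection of $L^2(dt\times d\mu,\R^d)$ given by
$(\Pi_\la a)(t)=E[a(t)|\calU_\la(t)]$.

\begin{theorem}\label{causal}
Under (\ref{C}), the map $\la\to\Pi_\la\dot u_\la$ is continuous in
$L^2(dt\times d\mu,\R^d)$. If moreover $|u_\la|_H\le C$ a.s.\ for all
$\la$ and some constant $C$, then it is continuous in
$L^q(\mu,L^2([0,1],\R^d))$ for every $1\le q<\infty$.
\end{theorem}

\begin{proof}
For $h>0$ put $(A_ha)(t)=h^{-1}\int_t^{(t+h)\wedge1}a(s)ds$. These
contractions of $L^2(dt\times d\mu,\R^d)$ converge strongly to the
identity as $h\to0$, hence uniformly on the compact set
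$\{\dot u_\la:\la\in[0,M]\}$. Thus
$\Pi_\la A_h\dot u_\la\to\Pi_\la\dot u_\la$ uniformly in $\la$, and it
suffices to prove that $\la\to\Pi_\la A_h\dot u_\la$ is continuous.

Fix $t$, let $\psi=h^{-1}(W_{(t+h)\wedge1}-W_t)$ and put
$$
F_\la=\psi\circ U_\la=\psi+(A_h\dot u_\la)(t)\,.
$$
We argue coordinate by coordinate. The map $\la\to F_\la$ is
$L^2$-continuous, so $(|F_\la|^2)$ is uniformly integrable. The density
$T_\la F_\la=\psi L_\la$ is continuous in probability and its
$L^1$-norm $E|F_\la|$ is continuous, hence it is $L^1$-continuous by
the Scheff\'e lemma. Since $E[\psi|\calF_t]=0$, we have
$$
(\Pi_\la A_h\dot u_\la)(t)=E[F_\la|\calU_\la(t)]\,,
$$
which is $L^2(\mu)$-continuous by Lemma \ref{lem}. Its norm is at most
$h^{-1/2}\sup_\la\|u_\la\|_{L^2(\mu,H)}$, so dominated convergence in
$t$ gives the first claim.

For the second claim, put
$b(s)=E[|\dot u_\la(s)|^2|\calU_\la(s)]\ge|(\Pi_\la\dot u_\la)(s)|^2$
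and $B=\int_0^1b(s)ds$. Then
$$
E[B^n]=n!\int_{s_1<\dots<s_n}
E\big[b(s_1)\cdots b(s_{n-1})\,|\dot u_\la(s_n)|^2\big]ds_1\cdots ds_n
\le nC^2E[B^{n-1}]\,.
$$
Hence all the moments of $B$ are bounded uniformly in $\la$, and we
conclude by the H\"older inequality.
\end{proof}

\begin{remark}
The conditioned increments used above are Meyer's approximate
Laplacians, and the bound on $E[B^n]$ is the classical energy
inequality (cf.\ \cite{M}).
\end{remark}

\section{\bf Application to invertibility}\label{S-Inv}

\noindent
The map $U_\la$ is called almost surely invertible if there is a
measurable $V:W\to W$ with $V\mu\ll\mu$ and
$V\circ U_\la=U_\la\circ V=I_W$ a.s. In \cite[Section 4]{U} this
property is carried to a limiting value of the parameter through the
convergence of entropies. Under (\ref{C}) one can use Theorem
\ref{causal} instead.

\begin{corollary}
Under (\ref{C}), and in particular under the hypotheses of Theorem
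\ref{main}, the set of $\la\in[0,M]$ for which $U_\la$ is almost surely
invertible is closed.
\end{corollary}

\begin{proof}
By Theorem \ref{causal} it suffices to check the known fact (cf.\
\cite{U2}) that invertibility is equivalent to
$\Pi_\la\dot u_\la=\dot u_\la$. If this equality holds, then
$I_W=U_\la-u_\la$ is a.s.\ of the form $V\circ U_\la$ with $V$ Borel.
As $U_\la\mu\sim\mu$, it follows that $V\mu\sim\mu$ and
$U_\la\circ V=I_W$ a.s.

Conversely, if $U_\la$ is invertible, then every bounded
$\calF_t$-measurable $G$ is a.s.\ a function of $U_\la$. Under
$dQ=\rho_\la\,d\mu$, the increments of $U_\la$ after time $t$ are
independent of $\calF_t$, so $G=E_Q[G|U_\la]=E_Q[G|\calU_\la(t)]$.
Hence $\calF_t$ and $\calU_\la(t)$ agree up to null sets, and
$\Pi_\la\dot u_\la=\dot u_\la$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CP} I. Crimaldi and L. Pratelli: Two inequalities for
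conditional expectations and convergence results for filters.
\emph{Statist. Probab. Lett.} 74 (2005), 151--162.

\bibitem{GG} A. Gloter and E. Gobet: LAMN property for hidden
processes: the case of integrated diffusions. \emph{Ann. Inst. H.
Poincar\'e Probab. Statist.} 44 (2008), 104--128. arXiv:0707.0257.

\bibitem{G} E. Gobet: Local asymptotic mixed normality property for
elliptic diffusion: a Malliavin calculus approach. \emph{Bernoulli} 7
(2001), 899--912.

\bibitem{Go} E. M. Goggin: Convergence in distribution of conditional
expectations. \emph{Ann. Probab.} 22 (1994), 1097--1114.

\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u: Mutual information and
minimum mean-square error in Gaussian channels. \emph{IEEE Trans.
Inform. Theory} 51 (2005), 1261--1282.

\bibitem{M} P.-A. Meyer: \emph{Probability and Potentials}. Blaisdell,
1966.

\bibitem{R} W. Rudin: \emph{Real and Complex Analysis}, third edition.
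McGraw-Hill, 1987.

\bibitem{ScW} M. Scheutzow and H. von Weizs\"acker: Which moments of a
logarithmic derivative imply quasiinvariance? \emph{Doc. Math.} 3
(1998), 261--272.

\bibitem{SW} O. G. Smolyanov and H. von Weizs\"acker: Differentiable
families of measures. \emph{J. Funct. Anal.} 118 (1993), 454--476.

\bibitem{U2} A. S. \"Ust\"unel: Entropy, invertibility and variational
calculus of adapted shifts on Wiener space. \emph{J. Funct. Anal.} 257
(2009), 3655--3689.

\bibitem{U} A. S. \"Ust\"unel: Regularity of the conditional
expectations with respect to signal to noise ratio. arXiv:1105.1257
(2011).

\bibitem{Z} M. Zakai: On mutual information, likelihood ratios, and
estimation error for the additive Gaussian channel. \emph{IEEE Trans.
Inform. Theory} 51 (2005), 3017--3024.

\end{thebibliography}

\end{document}
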